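\documentclass[12pt,a4paper]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\LR}{\mathit{LR}}
\newcommand{\Lmax}{L_{\max}}
\newcommand{\p}{\theta}
\newcommand{\q}{\bar\theta}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\err}{\varepsilon}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{On the likelihood ratio bounds of Kager and Meester for Bernoulli
trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kager and Meester proved three theorems that bound likelihood ratios for the
success probability of a coin in terms of the standardized number of heads.
We derive all three from one integral formula for the log-likelihood. For
point hypotheses, it suffices to insert a geometric sum into this formula.
For the uniform alternative, we compare the likelihood directly with Gaussian
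integrals, so that neither the beta function nor Stirling's formula is
needed. All constants are recovered and one is slightly improved. We also
correct one term in each of two of the original statements, and give examples
showing that a correction is necessary.
\end{abstract}

\medskip\noindent
\textit{Key words and phrases}: likelihood ratio; $p$-value; Bayes factor;
binomial distribution; Gaussian approximation.

\section{Introduction}
\label{s: intro}

A small $p$-value need not mean that some other hypothesis explains the data
much better than the null hypothesis does. For a normal observation lying $u$
standard deviations from its null mean, \cite{edwards1963} noted that no
other mean achieves a likelihood ratio above $e^{u^2/2}$. At the two-sided
5\% level this is only about~6.8. See \cite{sellke2001} for related
calibrations of $p$-values.

\cite{km} obtained finite-sample counterparts of this fact for coin tosses.
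Their Theorem~1 concerns a uniformly distributed success probability,
Theorem~2 describes the likelihood ratio between two point hypotheses, and
Theorem~3 bounds its maximum. The last of these gives their headline
conclusion: in large enough samples, a $p$-value of~0.05 goes with a
likelihood ratio of at most~7.5. Like them, we say \emph{likelihood ratio}
also when the parameter is integrated against a prior.

The original proofs fall into two unrelated parts. Theorem~1 is obtained by
evaluating a beta integral, applying a modification of the Stirling bounds of
\cite{robbins1955} to three factorials, and estimating an entropy series up
to the boundary of its interval of convergence. Theorems 2 and~3 are obtained
by subtracting a cubic from the log-likelihood, bounding the rational
function that appears in the derivative, and integrating over three separate
ranges.

Here we give shorter proofs of all three theorems, with a common starting
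point. We write the log-likelihood as an integral of $E[1/(1-sX)]$, where $X$
is a small random variable with two values. The expansions in the theorems
then come from
\begin{equation}
  \label{geometric}
  \frac1{1-w} = 1+w+\frac{w^2}{1-w}, \qquad w<1,
\end{equation}
whose remainder visibly has the sign and size we need. The proofs use only
elementary calculus and the value of the Gaussian integral.

Section~\ref{s: results} states the theorems, explains the two corrections,
and discusses related work. Section~\ref{s: proofs} contains the proofs, and
Section~\ref{s: discussion} compares them with the original ones.

\section{Main results}
\label{s: results}

We observe $k$ heads in $n\geq1$ tosses. The null hypothesis says that the
success probability~$\p$ has a given value $\p_0\in(0,1)$. Put $\q_0=1-\p_0$,
$m_0=\max(\p_0,\q_0)$ and $\sigma_n=\sqrt{n\p_0\q_0}$, and define $u$
and~$\delta$ by
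\[
  k=n\p_0-u\sigma_n, \qquad \delta=\frac{m_0\abs{u}}{\sigma_n}.
\]
The likelihood ratio of a value $\p\in[0,1]$ against $\p_0$ is
\[
  L(\p)=\Bigl(\frac{\p}{\p_0}\Bigr)^{k}
        \Bigl(\frac{1-\p}{\q_0}\Bigr)^{n-k}.
\]
Exchanging heads and tails changes the sign of~$u$, so nothing is lost by
taking $u\geq0$. The theorems below are numbered as in \cite{km}.

\subsection{A uniform success probability against a fair coin}
\label{s: uniform}

Let $\p_0=\frac12$, so that $\delta=\abs{u}/\sqrt n$. The hypothesis that
$\p$ is uniform on $(0,1)$ has likelihood ratio $\LR=\int_0^1L(\p)\,d\p$
against the fair coin.

\begin{theorem}
\label{thm: uniform}
If $\p_0=\frac12$ and $\delta\leq\err<1$, then
\[
  \frac{u^2\delta^2}{12}-\frac{\err^2}{2(1-\err^2)}-\frac1n
  \leq \ln\biggl(\LR\,\sqrt{\frac{2n}{\pi}}\,\biggr)-\frac{u^2}{2}
  \leq \frac{u^2\err^2}{12}+\frac{u^2\err^4}{9}.
\]
\end{theorem}

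\begin{remark}
The upper bound is that of \cite{km}. Their lower bound has $11/(10n)$ in
place of $1/n$, and $u^2\err^2/12$ in place of $u^2\delta^2/12$. For
$\err=\delta$ it therefore follows from ours. For $\err>\delta$ it can be
false, and their proof in fact yields the term with~$\delta$. For example,
take $n=10{,}000$ and $k=4{,}800$, so that $u=4$ and $\delta=0.04$. With
$\err=\frac12$ their lower bound makes the middle expression larger
than~$0.16$, whereas the upper bound with $\err=\delta$ makes it smaller
than~$0.003$.
\end{remark}

Since $1/\LR=(n+1)\binom nk2^{-n}$, Theorem~\ref{thm: uniform} is also an
explicit local form of the de Moivre--Laplace theorem. \cite{szabados2016}
proves sharp estimates of this kind by applying Stirling's formula to the
central term and the trapezoidal rule to the others. \cite{cerf2025} avoids
Stirling's formula by means of Wallis integrals, with coarser error terms.
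Both treat even and odd~$n$ separately. We instead estimate the integral
$\int_0^1L(\p)\,d\p$ around its peak, in the spirit of Laplace's method.

\subsection{One point hypothesis against another}
\label{s: point}

Now let $\p_0\in(0,1)$ be arbitrary, and write
\[
  \LR_x=L\Bigl(\frac{k-x\sigma_n}{n}\Bigr).
\]
Throughout, $x$ is restricted to values for which the argument of~$L$ lies in
$[0,1]$.

\begin{theorem}
\label{thm: shape}
Let $u>0$ and $\delta\leq\err<\frac25$. For $\abs{x}\leq\frac32u$,
\begin{align*}
  \ln\LR_x &\leq \frac{u^2-x^2}{2}
    +\abs{\q_0-\p_0}\,\frac{25u^2\err}{12m_0}
    +\frac1{12}\,\frac{u^2\err^2}{1-\err},\\
  \ln\LR_x &\geq \frac{u^2-x^2}{2}
    -\abs{\q_0-\p_0}\,\frac{25u^2\err}{12m_0}
    -\frac{297}{32}\,\frac{u^2\err^2}{2-5\err}.
\end{align*}
If in addition $250(\p_0-\q_0)\err\leq12m_0$, which is automatic when
$\p_0\leq\q_0$, then $\LR_x\leq e^{-u^2/2}$ for $\abs{x}\geq\frac32u$.
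\end{theorem}

\begin{theorem}
\label{thm: max}
Let $u>0$ and $\delta\leq\err<1$. For every~$x$,
\[
  \ln\LR_x\leq\frac{u^2}{2}+(\q_0-\p_0)\,\frac{u^2\delta}{6m_0}
    +\frac1{12}\,\frac{u^2\err^2}{1-\err}.
\]
\end{theorem}

\begin{remark}
Theorem~\ref{thm: shape} is as in \cite{km}. Their Theorem~3 has $\err$ in
place of~$\delta$ in the middle term. That version follows from ours if
$\p_0\leq\q_0$ or $\err=\delta$. Otherwise it can be false, and again their
proof yields the term with~$\delta$. For example, $\p_0=\frac45$, $n=400$ and
$k=312$ give $u=1$, $\delta=0.1$ and
\[
  \ln\LR_0=312\ln\tfrac{39}{40}+88\ln\tfrac{11}{10}>0.488,
\]
while their bound with $\err=\frac12$ is $\frac{23}{48}<0.480$.
\end{remark}

The bound in Theorem~\ref{thm: max} survives averaging over~$\p$, so it
applies to every prior. If $u\leq1.96$ and $\delta\leq\frac18$, it is at most
$1.96^2\bigl(\frac12+\frac1{48}+\frac1{672}\bigr)<\ln7.5$, whatever the value
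of~$\p_0$. Kager and Meester tabulate sharper conditions on the sample size.
These were computed with $\err=\delta$ and are unaffected by the correction.

\section{Technical proofs}
\label{s: proofs}

Assume $u\geq0$ and $\delta<1$, which implies $0<k<n$. Since
\begin{equation}
  \label{score}
  (\ln L)'(\p)=\frac{k-n\p}{\p(1-\p)},
\end{equation}
the function $L$ increases up to $\p=k/n$ and decreases afterwards. We write
$\Lmax=L(k/n)$.

Put $\p_t=\p_0-tu\sigma_n/n$, so that $t=0$ is the null value and $t=1$ is
the maximizer~$k/n$. Define a random variable
\[
  X=\begin{cases}
     \phantom{-}\q_0u/\sigma_n & \text{with probability } \q_0,\\
     -\p_0u/\sigma_n & \text{with probability } \p_0.
    \end{cases}
\]
Then $\abs{X}\leq\delta$, and the two values of $1-tX$ are $\p_t/\p_0$ and
$(1-\p_t)/\q_0$. Hence, for $\delta\abs{t}<1$, we have $0<\p_t<1$ and
\[
  E\Bigl[\frac1{1-tX}\Bigr]
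  =\frac{\p_0\q_0}{\p_t}+\frac{\p_0\q_0}{1-\p_t}
  =\frac{\p_0\q_0}{\p_t(1-\p_t)}.
\]
As $k-n\p_t=-(1-t)u\sigma_n$ and $L(\p_0)=1$, integration of
Equation~\eqref{score} gives
\begin{equation}
  \label{key}
  \ln L(\p_t)=u^2\int_0^t(1-s)\,E\Bigl[\frac1{1-sX}\Bigr]\,ds,
  \qquad \delta\abs{t}<1.
\end{equation}
For $t=1$ this is a two-point case of a known representation of relative
entropy as an integral of chi-squared divergences; see \cite{nishiyama2020},
and \cite{nielsen2014} for the corresponding series.

\subsection{Proofs for Section~\ref{s: uniform}}
\label{s: proofs uniform}

We estimate first the height $\Lmax$ of the peak, and then its width
$\LR/\Lmax$.

Here $X=\pm\delta$ with equal probabilities, so the expectation in
Equation~\eqref{key} is $1/(1-\delta^2s^2)$. Taking $t=1$ and using
Equation~\eqref{geometric} with $w=\delta^2s^2$, we get
\begin{equation}
  \label{height}
  \ln\Lmax=\frac{u^2}{2}+\frac{u^2\delta^2}{12}+u^2\delta^4J,
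\end{equation}
where, because $\delta<1$ and $1+s\geq2\sqrt s$,
\[
  0\leq J=\int_0^1\frac{s^4(1-s)}{1-\delta^2s^2}\,ds
  \leq\int_0^1\frac{s^4}{1+s}\,ds
  \leq\int_0^1\frac{s^{7/2}}{2}\,ds=\frac19.
\]
Since $\delta\leq\err$ and $\sqrt{n/(n+2)}\geq e^{-1/n}$,
Theorem~\ref{thm: uniform} follows from Equation~\eqref{height} once we show
that
\begin{equation}
  \label{width}
  \sqrt{\frac{\pi}{2(n+2)}}\,
    \exp\Bigl(-\frac{\delta^2}{2(1-\delta^2)}\Bigr)
  \leq\frac{\LR}{\Lmax}\leq\sqrt{\frac{\pi}{2n}}.
\end{equation}

For the upper bound, integrate Equation~\eqref{score} from $k/n$ and use
$\p(1-\p)\leq\frac14$. This gives $L(\p)\leq\Lmax\,e^{-2n(\p-k/n)^2}$, which
is Pinsker's inequality. The Gaussian factor has integral $\sqrt{\pi/(2n)}$
over the real line.

For the lower bound, put $c=1-\delta^2$ and
$M(\tau)=\cosh\tau+\delta\sinh\tau$. Recalling that $k/n=(1-\delta)/2$, we
substitute
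\[
  \p=\frac{(1-\delta)\,e^{-\tau}}{2M(\tau)},\qquad
  1-\p=\frac{(1+\delta)\,e^{\tau}}{2M(\tau)},\qquad
  d\p=-\frac{c\,d\tau}{2M(\tau)^2}.
\]
Average the resulting integrand over $\tau$ and~$-\tau$, and bound the
arithmetic mean below by the geometric mean. Since
$M(\tau)M(-\tau)=1+c\sinh^2\tau$, this gives
\[
  \frac{\LR}{\Lmax}
  =\frac c2\int_{-\infty}^\infty
     \frac{e^{(n-2k)\tau}}{M(\tau)^{n+2}}\,d\tau
  \geq\frac c2\int_{-\infty}^\infty
     \frac{d\tau}{(1+c\sinh^2\tau)^{(n+2)/2}}.
\]
For any $\lambda\geq\max(c,\frac23)$, the series of
$\sinh^2\tau=(\cosh2\tau-1)/2$ shows, term by term, that
\begin{equation}
  \label{subgaussian}
  1+c\sinh^2\tau
  =1+\sum_{j\geq1}c\,\Bigl(\,\prod_{i=2}^j\frac{2}{2i-1}\Bigr)
     \frac{\tau^{2j}}{j!}
  \leq e^{\lambda\tau^2}.
\end{equation}
(This comparison is the standard way to bound a symmetric moment generating
function. See \cite{arbel2019}, and \cite{atouani2025} for the three-point
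laws that occur here.) Consequently
\[
  \frac{\LR}{\Lmax}\geq\frac{c}{\sqrt\lambda}\,\sqrt{\frac{\pi}{2(n+2)}}.
\]
The choice $\lambda=c^2e^{1/c-1}$ turns this into the lower bound in
Equation~\eqref{width}. It is allowed, because $e^y\geq ey$ gives
$\lambda\geq c$ when $y=1/c$, and $\lambda\geq e/4>\frac23$ when $y=1/(2c)$.
This proves Theorem~\ref{thm: uniform}.\qed

\subsection{Proofs for Section~\ref{s: point}}
\label{s: proofs point}

Let $t=1+x/u$, so that $\LR_x=L(\p_t)$. Inserting Equation~\eqref{geometric}
with $w=sX$ into Equation~\eqref{key}, we find for $\delta\abs{t}<1$ that
\begin{equation}
  \label{expansion}
  \ln\LR_x=\frac{u^2-x^2}{2}+u^2\mu\,Q(t)+u^2R(t),
\end{equation}
where $\mu=E[X]=(\q_0-\p_0)\,\delta/m_0$ and
\[
  Q(t)=\frac{t^2}{2}-\frac{t^3}{3},\qquad
  R(t)=\int_0^t(1-s)\,s^2\,E\Bigl[\frac{X^2}{1-sX}\Bigr]\,ds.
\]
The last expectation lies between $0$ and $\delta^2/(1-\delta\abs{s})$. Thus
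$R'(t)$ has the sign of $1-t$, and
\begin{equation}
  \label{remainder}
  R(t)\leq R(1),\qquad
  0\leq R(1)\leq\frac{\err^2}{1-\err}\int_0^1(1-s)s^2\,ds
  =\frac{\err^2}{12(1-\err)}.
\end{equation}

We have $\LR_x\leq\LR_0$ for all~$x$, and $Q(1)=\frac16$. So
Theorem~\ref{thm: max} is the case $t=1$ of Equations \eqref{expansion}
and~\eqref{remainder}.\qed

\medskip
For Theorem~\ref{thm: shape}, let $\abs{x}\leq\frac32u$, that is,
$-\frac12\leq t\leq\frac52$. Then $\delta\abs{t}<1$ because $\err<\frac25$.
At the endpoints and critical points $-\frac12,0,1,\frac52$, the cubic~$Q$
takes the values $\frac16,0,\frac16,-\frac{25}{12}$. Hence
\[
  \abs{\mu\,Q(t)}\leq\abs{\q_0-\p_0}\,\frac{25\err}{12m_0},
\]
and Equation~\eqref{remainder} gives the upper bound. For the lower bound,
integrate $R'$ from $1$ to~$t$. With $v=\abs{s-1}$ we have
$\abs{s}\leq1+v\leq\frac52$, so
\[
  -R(t)\leq R(1)-R(t)
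  \leq\frac{\err^2}{1-\frac52\err}\int_0^{3/2}v(1+v)^2\,dv
  =\frac{297}{32}\,\frac{\err^2}{2-5\err}.
\]

Finally, $\LR_x$ decreases as $x$ moves away from~$0$, so the tail bound need
only be checked at $x=\pm\frac32u$. At both points $\mu\,Q(t)\leq\frac1{10}$.
For $t=-\frac12$ this holds because $\abs{\mu}\leq\delta<\frac25$, and for
$t=\frac52$ it follows from the additional hypothesis. Also
$R(t)\leq\frac1{45}$ by Equation~\eqref{remainder}. Therefore
\[
  \ln\LR_{\pm3u/2}
  \leq\Bigl(-\frac58+\frac1{10}+\frac1{45}\Bigr)u^2<-\frac{u^2}{2},
\]
and Theorem~\ref{thm: shape} is proved.\qed

\section{Discussion and conclusion}
\label{s: discussion}

For Theorems \ref{thm: shape} and~\ref{thm: max}, the closest earlier
argument is that of \cite{km} itself. The polynomial part of
Equation~\eqref{expansion} is their comparison cubic, and they too
differentiate the log-likelihood and use the sign of the remainder's
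derivative. The simplification lies in writing that derivative as an average.
The cubic then appears without being guessed, and the rational function with
its separate numerator and denominator estimates disappears. Measuring the
remainder from its maximum replaces their three ranges by one, and the same
expansion handles both tails.

For Theorem~\ref{thm: uniform} the route is different. The height of the peak
comes from the formula already used for the other two theorems. Its width is
bounded by two Gaussian integrals, so no factorial has to be estimated.
Stirling's formula would give a better lower bound than
Equation~\eqref{width} when $\delta$ is close to~1, but the theorem makes no
use of that extra precision.

Apart from the two terms that are false as originally printed, we have thus
recovered every inequality in the three theorems, under the same hypotheses
and with constants at least as good. Those two terms hold with $\delta$ in
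place of~$\err$, and this is all that the statistical conclusions drawn from
them require.

\end{document}
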